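# Bounding optimal quantum recovery with a single projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum information can be recovered from noise when the environment has learnt little about it. Kim recently quantified the converse for finite-dimensional codes: the optimal (root) entanglement fidelity and the mutual trace distance between reference and environment obey $(F_{\rm e}^{\rm opt})^2\le 1-\frac14(T'_{R:E})^2$. His proof first finds an auxiliary product state and then compares it with the product of the true marginals. Here, we give a proof in which this second estimate is unnecessary. On reference and environment, the unnormalised branch in which recovery succeeds is already dominated by the product of the marginals, so the bound follows from the triangle inequality for two vectors. The argument needs neither Uhlmann's theorem, data processing, nor the Fuchs–van de Graaf inequalities. Replacing its last step by a $2\times2$ eigenvalue calculation raises the constant from $1/4$ to $3/4$, which we show is the largest constant valid in all finite dimensions.

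---

*Introduction —* The usual way to show that a correctable code leaks little to its environment has two stages. First, a good recovery channel is used to show that the reference $R$ and the environment $E$ are close to *some* product state. Then, that state is shown to be close to one which can be computed from the noise alone. Bény and Oreshkov argue along these lines for the worst-case fidelity [1], and a related information–disturbance tradeoff was proved by Kretschmann, Schlingemann and Werner [2].

Kim [3] used the two stages to bound the optimal entanglement fidelity by the *mutual trace distance*, the distance between the state of $RE$ and the product of its marginals. Together with the lower bound of Schumacher and Westmoreland (SW) [4], his theorem shows that this distance locates the optimal error threshold, and that SW recovery attains that threshold.

To see why one stage should be enough, consider perfect recovery [5]. The reference and the code end up in their original pure state, so they factorise from everything else, and $RE$ is a product. If recovery is imperfect, the same is still true of the *branch* of the wavefunction in which it succeeds. Normalising this branch gives an auxiliary product state, whose distance from the product of the marginals must then be estimated. If it is left unnormalised, it simply lies below the product of the marginals in the operator order.

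In this work, we turn this observation into a three-step proof of Kim's theorem. We then show that the same steps give the best dimension-independent form of the bound, which is approached by depolarising noise. The Supplemental Material (SM) contains this example and, for completeness, a proof of the SW lower bound.

*Recovery channels and the mutual trace distance —* All Hilbert spaces are finite-dimensional. For a vector $|v\rangle$, not necessarily normalised, $v_X$ denotes the reduction of $|v\rangle\langle v|$ to the subsystem $X$. Identity operators are left implicit.

A code with orthonormal logical states $|\bar k\rangle$ in a system $Q$ is entangled with a reference $R$ in the normalised state

$$|\Phi\rangle=\sum_{k=0}^{d-1}\sqrt{\lambda_k}\,|k\rangle_R|\bar k\rangle_Q .$$

Ref. [3] takes $\lambda_k=1/d$, but any weights are allowed here. The noise channel $\mathcal E$ on $Q$ is dilated to an isometry $V_{QE\leftarrow Q}$. We write $|\Psi'\rangle=V|\Phi\rangle$ and $\rho'_X=\Psi'_X$. Since the noise does not touch the reference, $\rho'_R=\Phi_R$.

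**Definition 1** (Entanglement fidelity). *For a recovery channel $\mathcal R$ acting on $Q$,*

$$F_{\rm e}(\mathcal{RE})=\sqrt{\langle\Phi|\,\mathcal{RE}[\Phi_{RQ}]\,|\Phi\rangle},\qquad F_{\rm e}^{\rm opt}=\max_{\mathcal R}F_{\rm e}(\mathcal{RE}). \tag{1}$$

**Definition 2** (Mutual trace distance, Ref. [3]).

$$T'_{R:E}=\tfrac12\big\|\rho'_{RE}-\rho'_R\otimes\rho'_E\big\|_1 . \tag{2}$$

The eigenvalues of $\rho'_{RE}-\rho'_R\otimes\rho'_E$ sum to zero, so $T'_{R:E}$ is the sum of the positive ones. If $M$ is the projector onto the corresponding eigenvectors, then

$$T'_{R:E}=\operatorname{tr}\big[M(\rho'_{RE}-\rho'_R\otimes\rho'_E)\big]. \tag{3}$$

This is the only property of the trace distance that the upper bound will use.

That a small $T'_{R:E}$ is sufficient for recovery is well known. Let $F_{\rm e}^{\rm SW}$ be the fidelity of the SW recovery channel.

**Theorem** (Lower bound for SW recovery, Ref. [4]).

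$$F_{\rm e}^{\rm SW}\ge 1-T'_{R:E}. \tag{4}$$

The channel and the proof are recalled in SM Sec. I. We now come to necessity.

**Theorem 1** (Upper bound for optimal recovery, Theorem 1 of Ref. [3]). *For every finite-dimensional code and noise channel,*

$$(F_{\rm e}^{\rm opt})^2\le 1-\tfrac14\,(T'_{R:E})^2, \tag{5}$$

*and hence*

$$1-T'_{R:E}\le F_{\rm e}^{\rm SW}\le F_{\rm e}^{\rm opt}\le\sqrt{1-\tfrac14\,(T'_{R:E})^2}. \tag{6}$$

*Proof.* Dilate any recovery channel to an isometry $W_{QA\leftarrow Q}$ and let $|\psi\rangle=W|\Psi'\rangle$, so that $\psi_{RE}=\rho'_{RE}$. Split this state into a success branch and a failure branch,

$$|\psi\rangle=|s\rangle+|f\rangle,\qquad |s\rangle=\Phi_{RQ}|\psi\rangle,\qquad \|f\|^2=1-F_{\rm e}^2 . \tag{7}$$

The branches lie in orthogonal subspaces of $RQ$, so their cross terms vanish when $RQ$ is traced out, and $\rho'_E=s_E+f_E\ge s_E$. As $|s\rangle$ is the product of $|\Phi\rangle$ with a vector on $EA$,

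$$s_{RE}=\rho'_R\otimes s_E\ \le\ \rho'_R\otimes\rho'_E . \tag{8}$$

Inserting this into Eq. (3) gives

$$T'_{R:E}\ \le\ \|M\psi\|^2-\|Ms\|^2\ \le\ 2\|f\|=2\sqrt{1-F_{\rm e}^2}, \tag{9}$$

because $\|M\psi\|+\|Ms\|\le2$ and $\|M\psi\|-\|Ms\|\le\|f\|$. For an optimal recovery channel, this is Eq. (5). The other inequalities in Eq. (6) are Eq. (4) and the definition of $F_{\rm e}^{\rm opt}$. ∎

Let us compare this with earlier arguments, writing $F[\rho,\sigma]=\|\sqrt\rho\sqrt\sigma\|_1$. The proof in Ref. [3] starts from the formula $F_{\rm e}^{\rm opt}=\max_{\sigma_E}F[\rho'_{RE},\rho'_R\otimes\sigma_E]$, obtained from Uhlmann's theorem. It then exchanges the optimal $\sigma_E$ for $\rho'_E$ using data processing, the triangle inequality for the trace norm, and two applications of a Fuchs–van de Graaf inequality. One can shorten that proof by choosing $\sigma_E$ explicitly, but two distances must still be estimated and added. In the proof above, Eq. (8) removes the second distance altogether.

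Alternatively, the exchange can be made with a recent result of Schmitt, Jiang, Li and Renes [6, Theorem 4.1]. At Rényi order $1/2$ it reads $F[\rho'_{RE},\rho'_R\otimes\rho'_E]\ge\max_{\sigma_E}F[\rho'_{RE},\rho'_R\otimes\sigma_E]^2$, which would improve the constant in Eq. (5) to $1/2$. Their proof also rests on an operator inequality involving the marginal, but it passes through Rényi data processing, operator monotonicity and a many-copy pinching limit.

Each of our two estimates is familiar on its own. A marginal dominates each of its unnormalised conditional states, a fact used for example in product-state testing [7, Lemma 4.5]. The last inequality in Eq. (9) is an elementary instance of Winter's gentle measurement principle [8]. Our contribution is to notice that the two together prove the whole of Eq. (5).

The threshold statements of Ref. [3] now follow as they do there. Consider codes indexed by a size $N$ and noise channels indexed by $N$ and a strength $p$. The threshold $p_{\rm th}$ of a family of recovery channels is the supremum of those $p$ for which $F_{\rm e}\to1$ as $N\to\infty$.

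**Corollary 1** (Optimal thresholds, Theorems 2 and 3 of Ref. [3]). *At each $p$, however the logical dimension grows with $N$,*

$$F_{\rm e}^{\rm opt}\to1\iff T'_{R:E}\to0\iff F_{\rm e}^{\rm SW}\to1 . \tag{10}$$

*In particular, $p_{\rm th}^{\rm SW}=p_{\rm th}^{\rm opt}$. Likewise, $T'_{R:E}$ stays bounded away from $0$ if and only if $F_{\rm e}^{\rm opt}$ stays bounded away from $1$.*

*Proof.* Equation (6) gives $1-F_{\rm e}^{\rm opt}\le1-F_{\rm e}^{\rm SW}\le T'_{R:E}\le2\sqrt{1-(F_{\rm e}^{\rm opt})^2}$. ∎

*The best dimension-independent bound —* With Theorem 1 established, we ask how much was lost in its proof. It turns out that only the last inequality of Eq. (9) needs tightening. For $0\le\epsilon\le1$, define

$$D_\epsilon=\begin{pmatrix}0&\sqrt{\epsilon(1-\epsilon)}\\ \sqrt{\epsilon(1-\epsilon)}&\epsilon\end{pmatrix},\qquad g(\epsilon)=\frac{\epsilon+\sqrt{4\epsilon-3\epsilon^2}}{2}. \tag{11}$$

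The eigenvalues of $D_\epsilon$ are $g(\epsilon)\ge0$ and $\epsilon-g(\epsilon)\le0$. The calculation below is the pure-state, projective case of the sharp gentle measurement lemma of Regula, Lami and Datta [9, Lemma 6], and we give it in full.

**Theorem 2** (Sharp upper bound for optimal recovery). *For every finite-dimensional code and noise channel, with $\epsilon=1-(F_{\rm e}^{\rm opt})^2$,*

$$T'_{R:E}\le g(\epsilon),\qquad\text{and hence}\qquad (F_{\rm e}^{\rm opt})^2\le1-\tfrac34\,(T'_{R:E})^2 . \tag{12}$$

*Proof.* Take an optimal recovery channel. The first inequality of Eq. (9) says that $T'_{R:E}\le\operatorname{tr}[MD]$, where $D=|\psi\rangle\langle\psi|-|s\rangle\langle s|$. For $0<\epsilon<1$, the operator $D$ is supported on the span of the orthonormal vectors $|s\rangle/\|s\|$ and $|f\rangle/\|f\|$, where its matrix is $D_\epsilon$. Since $0\le M\le1$, the trace $\operatorname{tr}[MD]$ is at most the one positive eigenvalue $g=g(\epsilon)$. For $\epsilon=0$ or $1$, we have $D=0$ or $D=|\psi\rangle\langle\psi|$, and the same bound holds. Finally, the characteristic equation $g^2-\epsilon g-\epsilon(1-\epsilon)=0$ can be written as

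$$\epsilon=\tfrac34g^2+\big(\epsilon-\tfrac12g\big)^2 ,$$

so $\epsilon\ge\frac34(T'_{R:E})^2$. ∎

Neither $g$ nor the constant $3/4$ can be improved without reference to the dimension [SM Sec. II]:

**Proposition 1** (Depolarising noise approaches the bound). *Fix $0<\epsilon<1$. For every $d$ with $d^2\ge1/(1-\epsilon)$, there is a depolarising channel on an unencoded $d$-level system, with $\lambda_k=1/d$, for which*

$$(F_{\rm e}^{\rm opt})^2=1-\epsilon,\qquad T'_{R:E}\ge g(\epsilon)-\frac{\epsilon}{d^2-1}. \tag{13}$$

At $\epsilon=1/3$ we have $g=2/3$ and $\epsilon=\frac34g^2$. Letting $d\to\infty$ therefore rules out every constant larger than $3/4$ in Eq. (12).

*Discussion and Outlook —* The upper bound on optimal recovery comes from projecting the final state onto the initial one and discarding one positive operator, $\rho'_R\otimes f_E$. Proposition 1 shows that discarding it costs nothing if the bound is to hold in all dimensions. In that example, $f_E$ is spread over $d^2-1$ orthogonal states of the environment, and so has little weight on any one of them. At fixed $d$ this operator need not be negligible. We have not determined the sharp bound in that case, and it would be useful to know it for codes with few logical qubits, such as the surface code.

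---

# Supplemental Material

## I. SCHUMACHER–WESTMORELAND RECOVERY AND ITS LOWER BOUND

This section is not new and is not used for the upper bounds. It proves Eq. (4), which Ref. [3] quotes from Ref. [4]. Write $\rho=\rho'_{RE}$ and $\sigma=\rho'_R\otimes\rho'_E$.

*The channel.* Append an ancilla in a fixed pure state to $Q$, giving a system $Q'$ with $\dim Q'\ge\dim RE$, and regard $|\Psi'\rangle$ as a state of $RQ'E$. Among the purifications of $\sigma$ on $RQ'E$, let $|\Omega\rangle$ maximise $|\langle\Omega|\Psi'\rangle|$. If $\rho'_E=\sum_l\mu_l|l\rangle\langle l|$ is a spectral decomposition, then

$$|\Omega\rangle=\sum_{k,l}\sqrt{\lambda_k\mu_l}\;|k\rangle_R|\phi_{kl}\rangle_{Q'}|l\rangle_E \tag{S1}$$

with orthonormal $|\phi_{kl}\rangle$. The SW channel measures $l$, rotates $|\phi_{kl}\rangle$ to $|\bar k\rangle$, and discards the ancilla. It therefore has a dilation with $W|\phi_{kl}\rangle=|\bar k\rangle_Q|l\rangle_A$. Its action on the rest of $Q'$ is irrelevant.

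*The bound.* The unit vector $W|\Omega\rangle=|\Phi\rangle\otimes\sum_l\sqrt{\mu_l}\,|l\rangle_A|l\rangle_E$ lies in the range of the projector $\Phi_{RQ}$. By the Cauchy–Schwarz inequality,

$$F_{\rm e}^{\rm SW}=\big\|\Phi_{RQ}W|\Psi'\rangle\big\|\ \ge\ |\langle\Omega|W^\dagger W|\Psi'\rangle|=|\langle\Omega|\Psi'\rangle| . \tag{S2}$$

Write the Schmidt decomposition as $|\Psi'\rangle=\sum_i\sqrt\rho\,|i\rangle_{RE}|e_i\rangle_{Q'}$, where the $|i\rangle$ form a full eigenbasis of $\rho$ and the $|e_i\rangle$ are orthonormal. The vector $\sum_i\sqrt\sigma\,|i\rangle|e_i\rangle$ purifies $\sigma$, so the choice of $|\Omega\rangle$ gives

$$|\langle\Omega|\Psi'\rangle|\ge\operatorname{tr}\big[\sqrt\rho\sqrt\sigma\big]. \tag{S3}$$

The remaining step is the Powers–Størmer inequality [10]. Set $X=\sqrt\rho-\sqrt\sigma$ and $Y=\sqrt\rho+\sqrt\sigma$, so that $\rho-\sigma=\frac12(XY+YX)$. In an eigenbasis of $X$, with eigenvalues $x_j$, the inequalities $Y\pm X\ge0$ give $Y_{jj}\ge|x_j|$. Hence

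$$2T'_{R:E}\ge\operatorname{tr}\big[\operatorname{sgn}(X)(\rho-\sigma)\big]=\sum_j|x_j|Y_{jj}\ge\operatorname{tr}X^2=2-2\operatorname{tr}\big[\sqrt\rho\sqrt\sigma\big]. \tag{S4}$$

Equations (S2)–(S4) prove Eq. (4). ∎

## II. DEPOLARISING NOISE AND PROOF OF PROPOSITION 1

Let $\dim Q=\dim R=d$, and let $U_0=I,U_1,\dots,U_{d^2-1}$ be the generalised Pauli operators on $Q$. The vectors $U_j|\Phi\rangle$ form an orthonormal basis of $RQ$. Take

$$\mathcal E[\cdot]=\sum_jq_j\,U_j(\cdot)U_j^\dagger,\qquad q_0=1-\epsilon,\qquad q_j=q:=\frac{\epsilon}{d^2-1}\quad(j\ge1). \tag{S5}$$

The assumption on $d$ is equivalent to $q_0\ge q$.

*Optimal fidelity.* We have $\mathcal E[\Phi_{RQ}]=(q_0-q)\Phi_{RQ}+qI_{RQ}$. For any recovery channel, $\langle\Phi|\mathcal R[\Phi_{RQ}]|\Phi\rangle\le1$ and $\langle\Phi|\mathcal R[I_{RQ}]|\Phi\rangle=\operatorname{tr}\mathcal R[I_Q]/d=1$. Thus $F_{\rm e}^2\le q_0$, and the identity recovery attains this value.

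*Mutual trace distance.* Use the dilation $|\Psi'\rangle=\sum_j\sqrt{q_j}\,U_j|\Phi\rangle|j\rangle_E$, for which $\rho'_E=\sum_jq_j|j\rangle\langle j|$. On $|\Phi\rangle$, applying $U_j$ to $Q$ is the same as applying $U_j^{\mathsf T}$ to $R$. Therefore

$$|\Psi'\rangle=C\,|\Phi\rangle|v\rangle_E,\qquad C=\sum_j(U_j^{\mathsf T})_R\otimes|j\rangle\langle j|_E,\qquad |v\rangle=\sum_j\sqrt{q_j}\,|j\rangle . \tag{S6}$$

It follows that $\rho'_{RE}=C\,(I_R/d\otimes|v\rangle\langle v|)\,C^\dagger$. The unitary $C$ commutes with $\rho'_R\otimes\rho'_E=I_R/d\otimes\rho'_E$, so

$$T'_{R:E}=\tfrac12\big\||v\rangle\langle v|-\rho'_E\big\|_1 . \tag{S7}$$

The operator $|v\rangle\langle v|-\rho'_E$ is traceless, so $T'_{R:E}$ is at least its largest eigenvalue. Let $|u\rangle=(d^2-1)^{-1/2}\sum_{j\ge1}|j\rangle$. Then $|v\rangle=\sqrt{1-\epsilon}\,|0\rangle+\sqrt\epsilon\,|u\rangle$, and on the invariant plane with basis $|0\rangle,|u\rangle$ the operator equals $D_\epsilon-q|u\rangle\langle u|$. Its largest eigenvalue is thus at least $g(\epsilon)-q$, which proves Eq. (13). ∎
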